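\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{\LARGE \bf Uniform Observability of Small Shallow Water Flows from One Fixed Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the one-dimensional nonlinear shallow water equations in a closed basin are observed by one fixed interior sensor of height or velocity. At rest, and for almost every sensor position, the unobservability index tends to infinity with the number of modes. We prove that rest is the only small smooth flow with this defect. The result holds for an open and dense set of bottoms that includes the flat one, for almost every sensor position, and for any record longer than two round trips of a wave. Among flows that are bounded in $C^K$, with $K$ large, and small in $L^2$, the record determines the entire initial state. (For a velocity sensor the volume of water is assumed known.) At a flow of amplitude $\varepsilon>0$ the recovery is Lipschitz from $L^2$ to $L^2$ with constant $O(\varepsilon^{-1-\kappa})$, where $\kappa\to0$ as $K\to\infty$. For a flat bottom, under an explicit condition on the wave profile, we obtain a local bound $O(\varepsilon^{-1})$ at any interior position. This order is sharp at a node of a linear mode.
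\end{abstract}

\section{Introduction}

The observability of a nonlinear system depends on the trajectory along which it is observed. The unobservability index \cite{krener,kxg} measures it by the worst ratio of an error in the initial state to the resulting error in the output. Kang, Xu and Giraldo \cite{kxg} defined this index for PDEs on a finite dimensional space for estimation, and proved that it is consistent under discretization. They work with finitely many modes because a sparse sensor network is not expected to observe the whole state uniformly, and their theory takes the remaining part of the state to be zero. In their last example, the index of thirteen modes of a shallow water flow is computed for three height sensors.

We ask what happens to such an index when all modes are included. Linear theory gives a negative answer. A fixed interior point typically lies extremely close to a node of some high mode, and one obtains at best estimates that lose derivatives and depend on the arithmetic of the position \cite{dager,komornik}. The theory of exact observability for quasilinear hyperbolic systems \cite{li} uses enough measurements to solve the equations sidewise, so that the linearization at rest is already exactly observable. Data assimilation from sparse height measurements in an open channel is studied in \cite{kevlahan}, analytically for the linear equations and numerically for the nonlinear ones.

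In this paper we show that the nonlinear answer is different. For a generic bottom and almost every position of a single sensor, any two sufficiently smooth and small flows in a closed basin satisfy
\begin{equation}\label{intro}
\big(\|U(0)\|+\|\hat U(0)\|\big)^{1+\kappa}\,\|\hat U(0)-U(0)\|\le C\,\|y_{\hat U}-y_U\|,
\end{equation}
provided that the record $y$ lasts longer than two round trips and, for a velocity sensor, that the volumes agree. All norms in (\ref{intro}) are $L^2$ norms. No genericity is required of the flow. Along every such flow other than rest, the index is therefore bounded independently of the space for estimation, and the linearized equations are exactly observable in the energy space.

Two earlier ideas are close in spirit. Khapalov \cite{khapalov} and Castro \cite{castro} overcome the obstruction for linear waves by moving the sensor. Here the sensor is fixed, and the unknown flow itself removes the obstruction. Coron \cite{coron} proved that a water tank is locally controllable although its linearization at rest is not, by linearizing along specially constructed trajectories. An observer cannot choose the trajectory, so we have to treat all small flows. We are not aware of an earlier estimate of the type (\ref{intro}).

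Section \ref{sec2} describes the obstruction at rest. The index and the assumptions are introduced in Section \ref{sec3}. The main theorem is proved in Section \ref{sec4}. In Section \ref{sec5} we treat arbitrary sensor positions over a flat bottom, including nodes. Examples are given in Section \ref{sec6}.

\section{Some obstacles at rest}\label{sec2}

Consider a basin $0\le\xi\le L$ with depth at rest $H\in C^\infty[0,L]$, $H>0$, and with gravity equal to one. The state $U=(\eta,u)$ consists of the surface elevation and the velocity. It satisfies
\begin{equation}\label{sw}
\eta_t+((H+\eta)u)_\xi=0,\qquad u_t+uu_\xi+\eta_\xi=0,\qquad u|_{\xi=0}=u|_{\xi=L}=0 .
\end{equation}
Let $c_0=\sqrt H$ and let $x=\int_0^\xi c_0^{-1}$ be the travel time. We rescale $\xi$ and $t$ by a common factor so that $x$ ranges over $[0,1/2]$. A round trip then takes one unit of time. Functions are evaluated in the coordinate $x$, and $\partial_x=c_0\partial_\xi$. The sensor is located at $x=a\in(0,1/2)$. Its output for $0<t<T$ is
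$$y_U(t)=\eta(t,a)\quad\mbox{(a {\it gauge})}\qquad\mbox{or}\qquad y_U(t)=u(t,a)\quad\mbox{(a {\it current meter})}.$$
A norm without a subscript is an $L^2$ norm, and $\jb{k}=1+|k|$.

Let $0=\omega_0<\omega_1<\cdots$ and $\phi_k$ solve
$$(H\phi_{k,\xi})_\xi+\omega_k^2\phi_k=0,\qquad \phi_{k,\xi}=0\mbox{ at the walls},\qquad \int\phi_k^2\,d\xi=1,\qquad \phi_k(0)>0.$$
Set $\omega_{-k}=-\omega_k$ and $\phi_{-k}=\phi_k$. The linearization of (\ref{sw}) at rest has the solutions $E_ke^{i\omega_kt}$, where
$$E_0=(\phi_0,0),\qquad E_k=(\phi_k,\,i\phi_{k,\xi}/\omega_k)\quad(k\ne0).$$
The $E_k$ form an orthogonal basis for the energy $\int(|\eta|^2+H|u|^2)d\xi$. For a state $Z=\sum Z_kE_k$ we write $\|Z\|_{-m}^2=\sum\jb{k}^{-2m}|Z_k|^2$.

We use two classical results. The first is the Sturm--Liouville asymptotics \cite{levitan}: as $k\to+\infty$,
\begin{equation}\label{asym}
\begin{gathered}
\omega_k=2\pi k+c_*/k+O(k^{-2}),\\
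c_0^{1/2}\phi_k=2\cos2\pi kx+O(k^{-1}),\qquad (c_0^{1/2}\phi_k)_x=-2\omega_k\sin2\pi kx+O(1).
\end{gathered}
\end{equation}
Here $c_*$ is a constant, and the errors are uniform in $x$ and locally uniform in $H\in C^\infty$.

The second is the Ingham--Haraux inequality \cite{haraux,komornik}. Since the $\omega_k$ are distinct and their gaps tend to $2\pi$, the $L^2(I)$ norm of $\sum\alpha_ke^{i\omega_kt}$ is equivalent to the $\ell^2$ norm of $(\alpha_k)$ on any bounded interval $I$ of length greater than one. It follows that, for integers $m\ge0$,
\begin{equation}\label{ingham}
\sum\jb{k}^{-2m}|\alpha_k|^2\le C\Big\|\sum\alpha_ke^{i\omega_kt}\Big\|^2_{H^{-m}(I)} .
\end{equation}
To see this, convolve $m$ times with $e^{-t}{\bf 1}_{[0,r]}$ for a small $r>0$, and apply the $L^2$ inequality on a slightly shorter interval. The Fourier transform of this kernel has modulus comparable to $\jb{\omega}^{-1}$ on the whole real line.

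The obstruction is visible in (\ref{asym}). Place sensors at $a_1,\dots,a_n$. By Dirichlet's theorem, there are arbitrarily large $k$ for which all $\sin2\pi ka_j$ are arbitrarily small. If $1,a_1,\dots,a_n$ are rationally independent, Kronecker's theorem gives the same for $\cos2\pi ka_j$. Hence, for every finite set of current meters and almost every finite set of gauges, there are modes of unit energy with arbitrarily small output. This is true for every $T$.

The following picture explains why a flow helps. A perturbation is hidden from the sensor only if its right-going and left-going parts have equal energy densities there. If $a$ is irrational, this forces the energy density to be almost constant. In a moving fluid, however, the two parts meet different strains $u_\xi$ during their next round trip, and they return with different amplitudes. The difficulty is to detect this small effect uniformly over all frequencies of the perturbation.

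\section{Uniform observability}\label{sec3}

Along a nominal flow $U$, the linearized equations for $V=(\zeta,v)$ are
\begin{equation}\label{lin}
\zeta_t+((H+\eta)v+u\zeta)_\xi=0,\qquad v_t+(uv+\zeta)_\xi=0,\qquad v|_{\xi=0}=v|_{\xi=L}=0 .
\end{equation}
Throughout the paper, the nominal flow has the volume of the rest state, that is, $\int\eta\,d\xi=0$. For a current meter we also require $\int\zeta\,d\xi=0$, and $\int\hat\eta\,d\xi=0$ for any flow $\hat U=(\hat\eta,\hat u)$ that is compared with $U$. For a gauge these two requirements are not imposed.

\begin{definition}
The full unobservability index along $U$ is
$$\iota(U)=\sup\ \|V(0)\|/\|y_V\|_{L^2(0,T)},$$
where the supremum is over the nonzero $C^1$ solutions of (\ref{lin}).
\end{definition}

\noindent{\bf Remark}. If $V(0)$ is restricted to a finite dimensional space, this supremum is the first order index that the empirical Gramian of \cite{kxg} approximates. Thus $\iota(U)$ bounds those indices for all spaces at once. By density, $\iota(U)<\infty$ means that (\ref{lin}) is exactly observable in $L^2$.\\

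The strain of the $k$th mode is $-i\omega_kS_ke^{i\omega_kt}$, where $S_k=-\omega_k^{-2}\phi_{k,\xi\xi}$. Extend $S_k$ to an even function of $x\in\T=\mathbb{R}/\Z$. The difference between the two round trips starting at $x$ is measured by
$$\gamma_k(x)=\int_0^1\big(S_k(s+x)-S_k(s-x)\big)e^{i\omega_ks}\,ds,\qquad \gamma_{-k}=\overline{\gamma_k}.$$

\begin{definition}
The bottom $H$ is regular if each $\gamma_k$, $k\ge1$, vanishes only on a null set. A position $a$ is admissible if there is $c_a>0$ such that
\begin{equation}\label{adm}
\min\big\{|\phi_k(a)|,\ |\phi_{k,\xi}(a)|/\omega_k,\ |\gamma_k(a)|,\ |\sin2\pi ka|\big\}\ge c_ak^{-2}\qquad(k\ge1).
\end{equation}
\end{definition}

\begin{lemma}\label{generic}
If $H$ is regular, almost every position is admissible. The regular bottoms contain an open and dense subset of the positive $C^\infty$ functions, and this subset contains the constants. If $H$ is analytic on $[0,L]$, then $1-\tau+\tau H$ is regular for all but finitely many $\tau\in[0,1]$.
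\end{lemma}

{\it Proof}. Write $\gamma_k(x)=G_k(x)-G_k(-x)$, where $G_k(x)=\int_0^1S_k(x+s)e^{i\omega_ks}ds$. Integration by parts gives $G_k'=-i\omega_kG_k+(e^{i\omega_k}-1)S_k$. Consequently
\begin{equation}\label{ode}
\gamma_k''+\omega_k^2\gamma_k=2(e^{i\omega_k}-1)S_k'\qquad\mbox{on }[0,1/2].
\end{equation}
The eigenvalue equation and (\ref{asym}) give $S_k=2c_0^{-5/2}\cos2\pi kx+O(1/k)$. Hence $G_k=C_0e^{-2\pi ikx}+O(1/k)$, where $C_0=2\int_0^{1/2}c_0^{-5/2}dx>0$, and
\begin{equation}\label{gasym}
\gamma_k=-2iC_0\sin2\pi kx+O(1/k),\qquad \gamma_k'=-2iC_0\omega_k\cos2\pi kx+O(1).
\end{equation}
For large $k$, the set where $|\gamma_k|<k^{-2}$ thus lies in $O(k)$ intervals on which ${\rm Im}\,\gamma_k$ is monotone with slope comparable to $k$. Its measure is $O(k^{-2})$. The same argument applies to $c_0^{1/2}\phi_k$, $c_0^{3/2}\phi_{k,\xi}/\omega_k$ and $\sin2\pi kx$. If $H$ is regular, all four functions have null zero sets for each fixed $k$. The Borel--Cantelli lemma proves the first claim.

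Let $\mathcal O$ be the set of $H$ for which every $\gamma_k$ has only zeros of finite order on $[0,1/2]$. These bottoms are regular. By (\ref{gasym}), the condition holds for all large $k$, locally uniformly in $H$. For fixed $k$, (\ref{ode}) shows that $\gamma_k\in C^\infty[0,1/2]$ depends continuously on $H$. So $\mathcal O$ is open. For constant $H$, $\gamma_k$ is a nonzero multiple of $\sin2\pi kx$, and $H\in\mathcal O$.

Finally, let $H$ be analytic and consider $1-\tau+\tau H$. Then $\gamma_k$ is analytic in $x\in[0,1/2]$ by (\ref{ode}). It is analytic in $\tau\in[0,1]$ because the eigenvalues are simple. Since it is not identically zero at $\tau=0$, it is identically zero for only finitely many $\tau$. Only finitely many $k$ need to be considered. So the bottom lies in $\mathcal O$ for all but finitely many $\tau$. Approximation by polynomials shows that $\mathcal O$ is dense. $\square$

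\section{The observability of moving water}\label{sec4}

\begin{theorem}\label{main}
Let $a$ be admissible; for a regular bottom this holds for almost every $a$. Let $T>2$, $M>0$ and $0<\kappa\le1/3$, and let $K>8+18/\kappa$ be an integer. There are $C,\varepsilon_0>0$ with the following property. Suppose that $U$ and $\hat U$ solve (\ref{sw}), satisfy the volume convention of Section \ref{sec3}, and have norms at most $M$ in $C^K([0,T]\times[0,L])$. If $\varepsilon=\|U(0)\|+\|\hat U(0)\|\le\varepsilon_0$, then
\begin{equation}\label{mainest}
\varepsilon^{1+\kappa}\,\|\hat U(0)-U(0)\|\le C\,\|y_{\hat U}-y_U\|_{L^2(0,T)} .
\end{equation}
Moreover, $\iota(U)\le C\|U(0)\|^{-1-\kappa}$ if $0<\|U(0)\|\le\varepsilon_0/2$, whereas $\iota(0)=\infty$.
\end{theorem}

The proof consists of a reduction to one equation on a circle and three lemmas. The lemmas hold for any $a\in(0,1/2)$ unless admissibility is stated. We put
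$$\delta=\|U\|_{C^8}+\|\hat U\|_{C^8}$$
and assume that $\delta$ is small. Until the proof of the theorem, the constants in $\lesssim$ and $O(\cdot)$ depend only on $H$, $a$ and $T$.

Since (\ref{sw}) is quadratic, $V=\hat U-U$ solves (\ref{lin}) with $U$ replaced by the midpoint $\bar U=(\bar\eta,\bar u)=(U+\hat U)/2$. To estimate $\iota(U)$ we take instead $\hat U=U$ and let $V$ be any $C^1$ solution of (\ref{lin}). The two cases are treated together.

Let $h=H+\bar\eta$ and $c=\sqrt h$. Extend depths and elevations evenly, and velocities oddly, to $x\in\T$. The equations are invariant under this reflection. We write $\tilde f(t,x)=f(t,-x)$. The word ``piecewise'' refers to the two half circles between the walls $x=0$ and $x=1/2$. Define
$$w=c^{1/2}(\zeta+cv),\qquad\mbox{so that}\qquad \tilde w=c^{1/2}(\zeta-cv).$$
With $\partial_\pm=\partial_t+(\bar u\pm c)\partial_\xi$, equation (\ref{lin}) gives $\partial_+(\zeta+cv)=-\bar u_\xi(\zeta+cv)+v\,\partial_-c$. Hence
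$$\partial_+w=\Big(\frac{h_t+\bar uh_\xi}{2h}-\bar u_\xi\Big)w-\frac{\partial_-c}{2c}\,\tilde w .$$
Averaging the mass equations for $U$ and $\hat U$ gives $h_t+(h\bar u)_\xi=O(\delta^2)$. We obtain
\begin{equation}\label{w}
w_t+\lambda w_x+bw=(e+d)\tilde w,
\end{equation}
where
\begin{equation}\label{coef}
\lambda=\frac{\bar u+c}{c_0},\qquad b=\frac32\bar u_\xi+O(\delta^2),\qquad e=\frac{c_{0,x}}{2c_0},\qquad d=-\frac{\partial_-c}{2c}-e .
\end{equation}
The function $e(x)$ is odd and piecewise smooth. The functions $\lambda-1$, $b$ and $d$ are $O(\delta)$ in the piecewise $C^7$ norm. Both $w$ and $\lambda$ are continuous on $\T$, because the velocities vanish at the walls. The energy identity for (\ref{w}) is
\begin{equation}\label{energy}
(w^2)_t+(\lambda w^2)_x=(\lambda_x-2b)w^2+2(e+d)w\tilde w .
\end{equation}

We use the norm $\tn{f}=\sup_t\|f(t,\cdot)\|_{L^2(\T)}+\sup_x\|f(\cdot,x)\|_{L^2(0,T)}$. If $f$ solves (\ref{w}) with an additional source $g$, then
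\begin{equation}\label{basic}
\tn{f}\lesssim\|f(0)\|+\|g\|_{L^2((0,T)\times\T)} .
\end{equation}
The first part of the norm is bounded by the energy identity and Gronwall's inequality. For the trace at $x=p$, multiply the identity by $x-p$ and integrate over $(0,T)\times(p,p+1)$.

At rest, $w$ equals $\J V:=c_0^{1/2}(\zeta+c_0v)$, and (\ref{w}) reads
$$w_t=Aw,\qquad Aw=-w_x+e\tilde w .$$
The operator $A$ is skew-adjoint on $L^2(\T)$ with domain $H^1(\T)$, and its eigenfunctions are the $\J E_k$. We use $\J$ to transfer the coefficients $Z_k$ and the norms $\|\cdot\|_{-m}$ to functions on $\T$.

We may assume that $V(0)\neq0$. Since (\ref{w}) is linear, we divide $w$ by a constant so that $W=w(0)$ satisfies $\|W\|=1$. Let $\sigma=1$ for a gauge and $\sigma=-1$ for a current meter. Then
$$Y=\|w(\cdot,a)+\sigma w(\cdot,-a)\|_{L^2(0,T)}$$
is comparable to $\|y_V\|/\|V(0)\|$. Our goal is a lower bound for $Y$. From (\ref{basic}),
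\begin{equation}\label{square}
\tn{w}\lesssim1,\qquad \|w(\cdot,a)^2-w(\cdot,-a)^2\|_{L^1(0,T)}\lesssim Y .
\end{equation}
The low frequencies of $w$ are measured by
$$\Phi=(1+A)^{-1}w,\qquad \mu=\tn{\Phi}.$$
We also set $w^0=e^{tA}W$ and $\Phi^0=(1+A)^{-1}w^0$. The output of $w^0$ is
$$w^0(t,a)+\sigma w^0(t,-a)=\sum\alpha_kW_ke^{i\omega_kt},\qquad \alpha_k=\J E_k(a)+\sigma\J E_k(-a).$$

\begin{lemma}\label{low}
There is a function $r$ with $\tn{r}\lesssim\delta$ and $\|r\|_{L^2((0,T)\times\T)}\lesssim\delta\mu$ such that
\begin{equation}\label{phi}
\Phi_t=\lambda w-\Phi+r,\qquad \Phi_x=-w+\Phi+e\tilde\Phi .
\end{equation}
Furthermore,
\begin{equation}\label{close}
\tn{\Phi-\Phi^0}+\sup_x\|(w-w^0)(\cdot,x)\|_{H^{-1}(0,T)}\lesssim\delta,\qquad \|W\|_{-1}\lesssim\mu\lesssim\|W\|_{-1}+\delta,
\end{equation}
\begin{equation}\label{weakobs}
\sum\jb{k}^{-2}|\alpha_kW_k|^2\lesssim(Y+\delta)^2 .
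\end{equation}
If $a$ is admissible and $Y\le\delta$, then $\|W\|_{-3}\lesssim\delta$ and $\mu\lesssim\delta^{1/3}$.
\end{lemma}

{\it Proof}. The second equation in (\ref{phi}) is the definition of $\Phi$. Equation (\ref{w}) can be written as
$$w_t=Aw+(1+A)\big((\lambda-1)w\big)+g,\qquad g=\beta_1w+\beta_2\tilde w,$$
where $\beta_1,\beta_2$ are $O(\delta)$ in the piecewise $C^1$ norm. This gives the first equation, with $r=(1+A)^{-1}g$.

The resolvent maps $L^2$ to $H^1$, so $\tn{r}\lesssim\delta$. By duality, it also maps $H^{-1}$ to $L^2$. Substitute $w=\Phi+e\tilde\Phi-\Phi_x$ in $g$, test against an $H^1$ function, and integrate by parts on each half circle. The result is
$$\|g(t)\|_{H^{-1}}\lesssim\delta\big(\|\Phi(t)\|+|\Phi(t,0)|+|\Phi(t,1/2)|\big).$$
Therefore $\|r\|_{L^2}\lesssim\delta\mu$.

Let $r_1=(\lambda-1)w+r$, so that $\tn{r_1}\lesssim\delta$. We have
$$(\partial_t-A)(\Phi-\Phi^0)=r_1,\qquad w-w^0=(1+\partial_t)(\Phi-\Phi^0)-r_1 .$$
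Also, $\|\Phi(0)\|$ is comparable to $\|W\|_{-1}$. So (\ref{close}) follows from (\ref{basic}) at rest. In particular, the output of $w^0$ is $O(Y+\delta)$ in $H^{-1}(0,T)$, and (\ref{ingham}) gives (\ref{weakobs}).

If $a$ is admissible, then $|\alpha_k|\gtrsim\jb{k}^{-2}$, except when $k=0$ for a current meter. In that case the volume convention gives $W_0=O(\delta)$. Thus $Y\le\delta$ implies $\|W\|_{-3}\lesssim\delta$. By interpolation, $\|W\|_{-1}\lesssim\delta^{1/3}$. $\square$\\

The next lemma shows that a hidden perturbation has a nearly constant energy density.

\begin{lemma}\label{equi}
For $p\in\mathbb R$, $g\in C_c^1(0,T)$ and $G\in C^1(\T)$,
\begin{align}
\Big|\int g(t)\big(w(t,p)^2-W(p-t)^2\big)dt\Big|&\lesssim\|g\|_{C^1}(\delta+\mu),\label{transport}\\
\Big|\int_\T\big(G(\theta-a)-G(\theta+a)\big)W(\theta)^2d\theta\Big|&\lesssim\|G\|_{C^1}(Y+\delta+\mu).\label{rotation}
\end{align}
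If $a$ is admissible and $g\in C^4_c(0,T)$, then
\begin{equation}\label{flatenergy}
\Big|\int g(t)\big(w(t,p)^2-1\big)dt\Big|\lesssim\|g\|_{C^4}(Y+\delta+\mu).
\end{equation}
\end{lemma}

{\it Proof}. We first estimate the interaction term $w\tilde w$. Write $\equiv$ for equality up to a term that is $O(\delta\mu)$ in $L^1$. Reflecting (\ref{phi}) gives
$$\partial_t\tilde\Phi=\tilde\lambda\tilde w-\tilde\Phi+\tilde r,\qquad \partial_x\tilde\Phi=\tilde w-\tilde\Phi+e\Phi .$$
Together with (\ref{w}), these equations imply
\begin{equation}\label{I1}
(\lambda+\tilde\lambda)w\tilde w\equiv(w\tilde\Phi)_t+(\lambda w\tilde\Phi)_x+2w\tilde\Phi-e(w\Phi+\tilde w\tilde\Phi).
\end{equation}
Let $F$ be piecewise $C^1$ on $[0,T]\times I$, where $I$ is an interval of length at most $T$. Multiply (\ref{I1}) by $F/(\lambda+\tilde\lambda)$ and integrate by parts. The resulting integrals, including those on the boundary and on the walls, are controlled by $\tn{w}\,\tn{\Phi}$. So
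\begin{equation}\label{cross}
\Big|\iint Fw\tilde w\Big|\lesssim\|F\|_{C^1}\,\mu .
\end{equation}

Now multiply (\ref{energy}) by $g(t+p-x)$ and integrate over $(0,T)\times(p-T,p)$. The multiplier is annihilated by $\partial_t+\partial_x$, and it vanishes on $t=T$ and on $x=p-T$. Hence (\ref{cross}) gives (\ref{transport}).

Choose $\vartheta\in C_c^\infty(0,T)$ with $\sum_{n\in\Z}\vartheta(t+n)=1$. Apply (\ref{transport}) to $g(t)=\vartheta(t)G(-t)$ at $p=a$ and at $p=-a$. Subtracting and using (\ref{square}) gives (\ref{rotation}).

Finally, let $F(\theta)=\sum_ng(p-\theta+n)$. The cohomological equation
$$F(\theta)-\int_\T F=G(\theta-a)-G(\theta+a)$$
is solved by dividing the $k$th Fourier coefficient of $F$ by $-2i\sin2\pi ka$ for $k\neq0$. By (\ref{adm}) and the Cauchy--Schwarz inequality, $\|G\|_{C^1}\lesssim\|F\|_{H^4}$. Since $\|W\|=1$, (\ref{flatenergy}) follows from (\ref{transport}) and (\ref{rotation}). $\square$\\

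The errors in Lemma \ref{equi} are larger than the effect of the flow, which is of order $\delta$. We need a combination in which they cancel. For $\chi\in C_c^\infty(0,T-1)$ and $p=\pm a$, set
$$f(t)=\chi(t-1)-\chi(t),\qquad \psi_p(t,x)=\chi(t+p-x),\qquad \Sigma_p=(0,T)\times(p,p+1).$$
For a function $\mathcal E(t,x)$ that is periodic in $x$, define
\begin{equation}\label{D}
D_p(\mathcal E)=\iint_{\Sigma_p}\big[((\lambda-1)\psi_p)_x-2b\psi_p\big]\mathcal E-\int f\,[(\lambda-1)\mathcal E](t,p)\,dt .
\end{equation}

\begin{lemma}\label{balance}
$\ |D_a(w^2)-D_{-a}(w^2)|\lesssim\|\chi\|_{C^3}\,(Y+\delta\mu+\delta^2)$.
\end{lemma}

{\it Proof}. Let $\|\chi\|_{C^3}=1$. Multiplying (\ref{energy}) by $\psi_p$ and integrating over $\Sigma_p$, we find
\begin{equation}\label{loop}
\int fw(t,p)^2dt=D_p(w^2)+\iint_{\Sigma_p}e\psi_p(\lambda+\tilde\lambda)w\tilde w+O(\delta\mu).
\end{equation}
Here (\ref{cross}) was applied to $(2d-e(\lambda+\tilde\lambda-2))\psi_p$, whose piecewise $C^1$ norm is $O(\delta)$.

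The remaining double integral describes scattering by the bottom. Insert (\ref{I1}), integrate by parts, and then replace $\lambda$ by $1$ at a cost $O(\delta\mu)$. This leaves three kinds of terms:
\begin{itemize}
\item integrals over $\Sigma_p$ of $w\tilde\Phi$, $w\Phi$ and $\tilde w\tilde\Phi$;
\item integrals of $w\Phi$ along the walls, where $e$ may jump and $\tilde\Phi=\Phi$;
\item the term $e(p)\int f\,(w\tilde\Phi)(t,p)\,dt$.
\end{itemize}
Their coefficients are piecewise smooth and independent of the flows. Since $e$ is odd, the terms of the third kind for $p=a$ and $p=-a$ differ by $e(a)\int f\,(w\tilde\Phi+\tilde w\Phi)(t,a)\,dt$.

From (\ref{phi}) we have
\begin{align*}
2w\Phi&\equiv(\Phi^2)_t+2\Phi^2,\\
w\tilde\Phi+\tilde w\Phi&\equiv(\Phi\tilde\Phi)_t+2\Phi\tilde\Phi,\\
2w\tilde\Phi&\equiv(\partial_t-\partial_x)(\Phi\tilde\Phi)+2\Phi\tilde\Phi+e(\Phi^2+\tilde\Phi^2).
\end{align*}
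Each error is a product of $r_1$ or $\tilde r_1$ with $\Phi$ or $\tilde\Phi$. So the first two relations also hold in $L^1(0,T)$ on every line $x={\rm const}$. We use these relations and their reflections, integrate by parts once more, and subtract (\ref{loop}) for $p=-a$ from (\ref{loop}) for $p=a$. The result is
\begin{equation}\label{Q}
Q(w):=\int f\big(w(t,a)^2-w(t,-a)^2\big)dt=D_a(w^2)-D_{-a}(w^2)+B(\Phi,\Phi)+O(\delta\mu).
\end{equation}
The bilinear form $B$ is independent of the flows, and $|B(\Phi_1,\Phi_2)|\lesssim\tn{\Phi_1}\,\tn{\Phi_2}$.

The same calculation at rest has no error terms, and gives $Q(w^0)=B(\Phi^0,\Phi^0)$. By (\ref{close}),
\begin{equation}\label{BQ}
B(\Phi,\Phi)=Q(w^0)+O(\delta\mu+\delta^2).
\end{equation}

We estimate $Q(w^0)$ spectrally. The sequence $\alpha_k^*=\J E_k(a)-\sigma\J E_k(-a)$ is bounded, and
$$Q(w^0)=\sum_{j,k}\alpha_jW_j\,\overline{\alpha_k^*W_k}\,\big(e^{i(\omega_j-\omega_k)}-1\big)\int\chi(t)e^{i(\omega_j-\omega_k)t}dt .$$
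The integral is $O(\jb{j-k}^{-3})$. By (\ref{asym}), for $j,k\ne0$,
$$\big|e^{i(\omega_j-\omega_k)}-1\big|\lesssim\Big|\frac1j-\frac1k\Big|+\frac1{j^2}+\frac1{k^2}\lesssim\frac{\jb{j-k}}{\jb{j}\jb{k}} .$$
The final bound is trivially true when $j=0$ or $k=0$. Young's inequality, (\ref{weakobs}) and (\ref{close}) give
$$|Q(w^0)|\lesssim(Y+\delta)\|W\|_{-1}\lesssim Y+\delta\mu .$$
By (\ref{square}), $|Q(w)|\lesssim Y$. The lemma follows from (\ref{Q}) and (\ref{BQ}). $\square$\\

{\it Proof of Theorem \ref{main}}. An admissible $a$ is irrational, so $\iota(0)=\infty$ by Section \ref{sec2}. For the other claims, let $\varepsilon>0$ and allow the constants to depend on $M$ and $K$.

Gronwall's inequality for $\int(\eta^2+Hu^2)d\xi$ gives $\sup_t\|U(t)\|\lesssim\|U(0)\|$, and likewise for $\hat U$. The Gagliardo--Nirenberg inequality on $[0,T]\times[0,L]$ then yields
\begin{equation}\label{GN}
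\varepsilon\lesssim\delta\lesssim\varepsilon^{(K-8)/(K+1)} .
\end{equation}
In particular, $\delta$ is small. It is enough to prove that $Y>\delta^{1+\kappa}$. Suppose, to the contrary, that $Y\le\delta^{1+\kappa}$. Lemma \ref{low} gives $\mu\lesssim\delta^{1/3}$.

First, we show that the two round trips meet almost the same strain. On each line $x={\rm const}$, the coefficients in (\ref{D}) are compactly supported in $(0,T)$ and have $C^4$ norm $O(\delta\|\chi\|_{C^5})$. By (\ref{flatenergy}),
$$|D_p(w^2)-D_p(1)|\lesssim\delta^{4/3}\|\chi\|_{C^5}.$$
In $D_p(1)$, the integral of the $x$-derivative cancels the boundary term. Hence $D_p(1)=-2\iint_{\Sigma_p}b\psi_p$. By (\ref{coef}),
$$D_a(1)-D_{-a}(1)=-3\int\chi\,\nu[\bar U]\,dt+O(\delta^2\|\chi\|_{C^0}),$$
where
$$\nu[U](t)=\int_0^1\big(u_\xi(t+s,s+a)-u_\xi(t+s,s-a)\big)ds .$$
Lemma \ref{balance} now implies
\begin{equation}\label{nu}
\|\nu[\bar U]\|_{H^{-6}(0,T-1)}\lesssim\delta^{1+\kappa}.
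\end{equation}

Next, we show that (\ref{nu}) makes both flows small in a weak norm. Let $\bar U^0=\sum\bar U_kE_ke^{i\omega_kt}$ solve the equations linearized at rest, with initial value $\bar U(0)$. By (\ref{basic}), $\tn{\J(\bar U-\bar U^0)}\lesssim\delta^2$. An integration by parts in $\iint_{\Sigma_p}\psi_pu_x/c_0$ shows that
$$\Big|\int\chi\,\nu[\bar U-\bar U^0]\,dt\Big|\lesssim\|\chi\|_{C^1}\,\tn{\J(\bar U-\bar U^0)} .$$
So (\ref{nu}) also holds for
$$\nu[\bar U^0]=-i\sum_{k\ne0}\omega_k\gamma_k(a)\bar U_ke^{i\omega_kt}.$$
This series converges in $L^2$ because $\J\bar U(0)\in H^1(\T)$. Since $T-1>1$, (\ref{ingham}) and (\ref{adm}) give
$$\|\bar U(0)-\bar U_0E_0\|_{-7}\lesssim\delta^{1+\kappa}.$$
When $V=\hat U-U$, Lemma \ref{low} also gives
$$\|\hat U(0)-U(0)\|_{-3}\lesssim\delta\|\hat U(0)-U(0)\|\lesssim\delta^2 .$$
This bound is trivial when $\hat U=U$. The zeroth coefficient of $U(0)$ vanishes, so $\bar U_0=O(\delta^2)$. Altogether,
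\begin{equation}\label{weaksmall}
\|U(0)\|_{-7}+\|\hat U(0)\|_{-7}\lesssim\delta^{1+\kappa}.
\end{equation}

In the last step, we estimate the high modes of the flows. The coefficients of $U(t)$ satisfy $U_k'=i\omega_kU_k+n_k$, where $n_k$ comes from the quadratic terms of (\ref{sw}). The derivatives of $n_k$ of order at most seven are $O(\delta^2)$, uniformly in $k$. For $k\ne0$,
$$U_k=(i\omega_k)^{-8}U_k^{(8)}-\sum_{j=0}^7(i\omega_k)^{-j-1}n_k^{(j)}=O\big(\delta|k|^{-8}+\delta^2|k|^{-1}\big).$$
The same holds for $\hat U$. Use (\ref{weaksmall}) for $|k|\le N$ and this bound for $|k|>N$, with $N=\delta^{-\kappa/14}$. We obtain
$$\varepsilon\lesssim N^7\delta^{1+\kappa}+N^{-7}\delta+\delta^2\lesssim\delta^{1+\kappa/2}.$$
The assumption on $K$ says that $(1+\kappa/2)(K-8)/(K+1)>1$. So the last estimate contradicts (\ref{GN}) when $\varepsilon_0$ is small. Hence $Y>\delta^{1+\kappa}\gtrsim\varepsilon^{1+\kappa}$. This proves both (\ref{mainest}) and the bound on $\iota(U)$. $\square$\\

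\noindent{\bf Remark}. Let $U\ne0$. By (\ref{mainest}), the nonlinear index of \cite{kxg} is at most $C\|U(0)\|^{-1-\kappa}$ for every space for estimation and every level, as long as the flows being compared satisfy the assumptions of the theorem. The true state need not belong to that space. Indeed, let $\mathcal C$ be any set of such flows, and suppose that $\hat U\in\mathcal C$ best fits the data $y_U+n$ in $L^2(0,T)$, where $n$ is the sensor error. For $U'\in\mathcal C$ we have $\|y_{\hat U}-y_U\|\le2\|n\|+\|y_{U'}-y_U\|$. So (\ref{basic}) and (\ref{mainest}) give
$$\|\hat U(0)-U(0)\|\le C\|U(0)\|^{-1-\kappa}\Big(\|n\|+\inf_{U'\in\mathcal C}\|U'(0)-U(0)\|\Big).$$
The constant is independent of the number of modes being estimated.

\section{Sensors at arbitrary positions}\label{sec5}

In this section $H=1$, so that $x=\xi$ and $e=0$. We call $a$ a {\it node} if some $E_k$ with $k\ne0$ has zero output. At a node, the equations linearized at rest are not even injectively observed.

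Let $q\in C^\infty(\T)$ have mean zero. The linear wave with $\J U=q(x-t)$ has velocity $X/2$ at the sensor, where
$$X(t)=q(a-t)-q(-a-t).$$
We call $(q,a)$ {\it nondegenerate} if there is no $t_0$ such that $X=X'=0$ at every point of $t_0+2a\Z$. This holds if all zeros of $X$ are simple. If $a$ is irrational, it holds for every $q\ne0$.

\begin{theorem}\label{node}
Let $H=1$, $T>2$, $M>0$ and $a\in(0,1/2)$, and let $(q,a)$ be nondegenerate. There are $C,\varepsilon_0>0$ with the following property for $0<\varepsilon\le\varepsilon_0$. Suppose that $U$ and $\hat U$ solve (\ref{sw}), satisfy the volume convention, have $C^8$ norms at most $M\varepsilon$, and
$$\|\J U(0)-\varepsilon q\|\le\varepsilon_0\varepsilon,\qquad \|\J\hat U(0)-\varepsilon q\|\le\varepsilon_0\varepsilon .$$
Then
$$\varepsilon\|\hat U(0)-U(0)\|\le C\|y_{\hat U}-y_U\|_{L^2(0,T)},\qquad \iota(U)\le C/\varepsilon .$$
If $a$ is a node, then also $\iota(U)\ge1/(C\varepsilon)$.
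\end{theorem}

{\it Proof}. We argue by contradiction with a limiting energy measure, in the manner of \cite{lebeau}. If an upper bound fails, there is a sequence with $\varepsilon\to0$, $Y=o(\varepsilon)$ and $\J\bar U(0)/\varepsilon\to q$. We pass to subsequences freely. By the Arzel\`a--Ascoli theorem, $\bar U/\varepsilon$ converges in $C^1$ to the linear wave with profile $q$. Write $q_\pm=q(\pm x-t)$ and $q'_\pm=q'(\pm x-t)$. By (\ref{coef}),
\begin{equation}\label{limits}
\frac{\lambda-1}{\varepsilon}\to\frac{3q_+-q_-}{4}\ \mbox{ in }C^1,\qquad \frac b\varepsilon\to\frac34(q_+'+q_-'),\qquad \frac d\varepsilon\to\frac14q'_+\ \mbox{ uniformly}.
\end{equation}
On a line $x-t={\rm const}$ crossing $\Sigma_p$, the argument $-x-t$ runs over two full periods. Functions of $-x-t$ with mean zero therefore integrate to zero on such a line. Also, $f$ integrates to zero against every function or measure of period one.

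First, we prove that the weak limit $W_\infty$ of $W$ is zero. By (\ref{close}), $w$ converges weakly to $W_\infty(x-t)$ on each line $x={\rm const}$. Hence
\begin{equation}\label{anti}
W_\infty(a-t)+\sigma W_\infty(-a-t)=0 .
\end{equation}
The mean of $W_\infty$ is zero, by (\ref{anti}) for a gauge and by the volume convention for a current meter. Multiplying (\ref{w}) by $\psi_p$ gives
$$\int f\,(\lambda w)(t,p)\,dt=\iint_{\Sigma_p}\Big(\big[((\lambda-1)\psi_p)_x-b\psi_p\big]w+d\,\psi_p\tilde w\Big).$$
By (\ref{limits}) and the observations following it,
$$\frac1\varepsilon\int fw(t,p)\,dt\to-\frac34\int\chi'(t)q(p-t)W_\infty(p-t)\,dt .$$
Since $Y=o(\varepsilon)$, this limit and (\ref{anti}) show that $X(t)W_\infty(a-t)$ is constant on $(0,T-1)$, and hence on $\T$. The smooth function $X$ has mean zero, so it has a zero. Because $W_\infty\in L^2$, the constant must vanish. Now $X'=0$ almost everywhere on $\{X=0\}$. Thus the support of the measure $W_\infty(a-t)^2dt$ lies in $\{X=X'=0\}$. By (\ref{anti}), this support is invariant under translation by $2a$. Nondegeneracy forces it to be empty. So $W_\infty=0$, and (\ref{close}) gives $\mu\to0$.

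Next, let the probability measure $m$ on $\T$ be a weak limit of $W(a-t)^2dt$. By (\ref{rotation}), $m$ is invariant under translation by $2a$, so it is also the limit of $W(-a-t)^2dt$. Extend it periodically. From (\ref{transport}), (\ref{D}) and (\ref{limits}),
$$\frac1\varepsilon D_p(w^2)\to-\frac34\int\big(q(p-t)\chi'(t)+q'(p-t)\chi(t)\big)dm(t).$$
Lemma \ref{balance} yields
\begin{equation}\label{measure}
\int(X'\chi-X\chi')\,dm=0 .
\end{equation}
Since $T-1>1$, a partition of unity shows that (\ref{measure}) holds on $\T$ for all $\chi\in C^\infty(\T)$. Taking $\chi=Xg$, we get $\int X^2g'\,dm=0$ for all smooth $g$. So $X^2m$ is a multiple of Lebesgue measure. This multiple is zero, because $m$ is finite and $X^{-2}$ is not integrable. Then $Xm=0$, and (\ref{measure}) gives $X'm=0$. The support of $m$ is thus a nonempty invariant subset of $\{X=X'=0\}$, which is a contradiction.

Finally, let $E_k$ have zero output and take $V(0)={\rm Re}\,E_k$ in (\ref{lin}). This initial value satisfies the compatibility conditions for a $C^1$ solution. The function $w^0$ is bounded in $H^1(\T)$ and has output $O(\varepsilon)$. The difference $w-w^0$ solves (\ref{w}) with zero initial value and a source that is $O(\varepsilon)$ in $L^2$. By (\ref{basic}), $Y=O(\varepsilon)$. This proves the lower bound. $\square$

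\section{Examples}\label{sec6}

\noindent{\bf Example 1}. The shallow water example of \cite{kxg} has a planar bottom. Consider such a bottom between two walls. By Lemma \ref{generic}, it is regular unless the ratio of the two end depths belongs to a discrete subset of $(0,\infty)$. At rest, three gauges in almost any positions have infinite index. By Theorem \ref{main}, each one of them alone has finite index along every nonzero flow that is sufficiently smooth and small, if $T>2$. We do not claim that the particular flow and time window computed in \cite{kxg} satisfy these assumptions. $\square$
\vspace{0.2in}

\noindent{\bf Example 2}. Let $H=1$, $T>2$ and $U(0)=(\varepsilon\cos2\pi x,0)$, which is the fundamental seiche. For small $\varepsilon$ the solution is smooth on $[0,T]$, with $C^8$ norm $O(\varepsilon)$. Here $X(t)=2\sin2\pi a\,\sin2\pi t$ has only simple zeros. So Theorem \ref{node} applies at every interior position.

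In particular, place a gauge at the midpoint $a=1/4$. In linear theory it misses all odd modes, including the seiche itself. Nevertheless, along the nonlinear flow,
$$\frac1{C\varepsilon}\le\iota(U)\le\frac C\varepsilon .$$
The mirror image of $U$ has the same record as $U$. Hence the assumption in Theorem \ref{node} that $\hat U(0)$ is also close to the given profile cannot be dropped. $\square$
\vspace{0.2in}

\noindent{\bf Example 3}. Keep the gauge at the midpoint and let $U(0)=(\varepsilon\cos4\pi x,0)$, so that $X=0$. This flow is symmetric about the gauge. Solutions of (\ref{lin}) with the opposite symmetry have zero output, and $\iota(U)=\infty$. Thus some positions must be excluded in Theorem \ref{main}, and some profiles must be excluded in Theorem \ref{node}. $\square$

\section{Conclusions}

For the shallow water equations in a closed basin with a regular bottom, one fixed sensor in almost any position observes the whole state uniformly along every small smooth flow except rest, provided that it records for more than two round trips. In this setting, the unbounded growth of the unobservability index with the number of modes is caused by linearizing at rest. The index is instead bounded in terms of the amplitude of the flow.

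Several questions remain open. We have not optimized the regularity $K$ or the observation time. The order $1/\varepsilon$ is proved to be sharp only at nodes over a flat bottom, and the true order at a typical position may be smaller. Large flows, flows with shocks, and records sampled in time are not covered.

\end{document}
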